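# A Dichotomy for the Reduction of Infinite Time to Finite Time in Quantified Interval Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when infinite-time reasoning reduces to finite-time reasoning in quantified propositional Interval Temporal Logic with finitely many arbitrary predicates on intervals. In classical terms, we characterise the expansions of $(\mathbb N,<)$ by finitely many binary relations in which every monadic second-order formula, with free set variables allowed, is equivalent to a weak one. They are exactly the *narrow* expansions, where time is exhausted by finite sets whose points relate to the remaining time in boundedly many ways. For a given signature, one computable translation serves all narrow expansions, whatever the bound. In every other expansion, one fixed formula defines a non-Borel set and the monadic theory is at least as hard as second-order arithmetic. Consequently, an expansion by finitely many binary relations has a decidable monadic theory iff it has a decidable weak monadic theory.

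Predicates defined by ordinary interval formulas always give narrow expansions, so the translation can treat such formulas as black boxes. For chop-omega we obtain a quantifier-free identity, valid in narrow expansions, which uses one look-ahead operator. We also show that no fixed schema built from Boolean operators, chop and finite iteration defines chop-omega.

## 1 Introduction

Interval Temporal Logic (ITL) [10] describes behaviour by dividing time into intervals. Moszkowski [13] uses its propositional version PITL to analyse conventional temporal logic, and one of his aims is to replace questions about infinite time by questions about finite time. A key step is the equivalence
$$A^\omega\;\equiv\;A\wedge\Box\Diamond^{+}A ,$$
which is valid whenever $A$ is equivalent to the assertion that some finite prefix satisfies $A$. This step never looks inside $A$. In contrast, the general reduction supplied by McNaughton's theorem [12] compiles a whole formula into an automaton, and it requires the atomic formulas to concern single states.

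We ask when a general reduction exists if the atomic formulas are arbitrary predicates on finite intervals. Such a predicate is a binary relation on time points. We call $(\mathbb N,<)$ together with finitely many of them a *frame*. Quantified PITL over a frame is monadic second-order logic, and a *weak* formula is one whose quantifiers range only over finite sets of time points.

The answer depends on one combinatorial property. The *width* of a finite set of points is the number of different ways in which its members relate to the points outside it. A frame is *narrow* if finite sets of bounded width exhaust it, and is *wide* otherwise. The two cases behave as follows:

| | Narrow frames | Wide frames |
|---|---|---|
| Reduction to weak formulas | Holds for all formulas, by one translation | Fails for one fixed formula |
| Definable sets of valuations | All are $\mathbf\Delta^0_3$ | Some are not Borel |
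| Monadic theory | Reduces to the weak theory | Second-order arithmetic reduces to it |
| Where proved | Theorem 13 | Theorem 19 |

The translation does not depend on the frame, on the bound, or on the sets which attain the bound. It also yields a test on finite intervals: in narrow frames, every formula is the threefold limit of a finite-time formula. Since the weak theory of a wide frame turns out to be undecidable, the monadic and weak theories of any frame are either both decidable or both undecidable.

Let us outline the two arguments. In a narrow frame, we follow a witness for an existential quantifier and compare the options left open by shorter and longer prefixes of it. Options can be permanently lost only finitely often. That none has been lost can be confirmed in finite time, and infinitely many confirmations can be spliced into a witness. In a wide frame, we use matroid partition to obtain infinitely many values which can be written down arbitrarily late and compared across any distance. These suffice to encode every countable graph.

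### Structure of Presentation

Section 2 discusses earlier work. Section 3 introduces frames and width, and Section 4 gives a composition lemma. Sections 5 and 6 analyse narrow and wide frames, respectively. Section 7 combines them. Section 8 concerns chop-omega and shows that the threefold limit cannot be improved. Section 9 mentions some remaining questions.

## 2 Background

Büchi [2] proved that the monadic theory of $(\mathbb N,<)$ is decidable. By McNaughton's theorem [12], its formulas are equivalent to weak ones, and this carries over to expansions by unary predicates. Büchi and Landweber [3] studied definability in such expansions and obtained an upper bound at the third level of the arithmetical hierarchy for recursive predicates. Binary relations can behave very differently. Robinson [15] proved undecidability for the doubling function, and Elgot and Rabin [8] and Thomas [18] did so for broad classes of functions. We know of no earlier characterisation of the binary expansions to which McNaughton's reduction extends.

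Our analysis of narrow frames uses the composition method [16]. Merging of runs is a classical device [12, 4, 19], and our comparison of two sets of reachable classes resembles the construction of Courcoubetis and Yannakakis [6]. These techniques normally start from a known finite automaton. Here a single formula must work with no bound on the number of states.

Courcelle and Oum [5] use cut-rank and monadically definable linear algebra to prove undecidability for classes of finite graphs of unbounded rank-width, in a logic with a parity predicate. We borrow both ideas. Our dividing line is different, since a narrow frame may contain every finite graph. Lemma 17 is a linear analogue of Halin's theorem on disjoint rays [9]. It is closely related to Tutte's linking theorem [21] and to work on nearly finitary matroids [1], and we include a proof without claiming the lemma as new.

Every individual PITL formula is known to be equivalent to one without chop-omega; see [14], where this is used to prove axiomatic completeness. Section 8 addresses the different question of whether one definition works for all operands.

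## 3 Overview of the Logic

### 3.1 Frames and Formulas

**Definition 1 (Frames).** A *frame* is a structure $(\mathbb N,R_0,R_1,\dots,R_r)$ in which $R_0$ is $<$ and every $R_\nu$ is a set of pairs $(i,j)$ with $i\le j$. A *valuation* assigns a subset of $\mathbb N$ to each of finitely many variables.

The condition $i\le j$ loses nothing. An arbitrary binary relation can be replaced by the parts of itself and of its converse which satisfy the condition.

We use the PITL notation of [13]. A variable is true on an interval if its set contains the interval's first point. The formula $R_\nu$ is true on $[i,j]$ iff $R_\nu(i,j)$, and is false on infinite intervals. We write $A;B$ for chop and $A^*$ for chop-star, and $A^+$ means $A;A^*$. The formula $\mathit{more}$ says that there are at least two points, and $\mathit{fin}\,X$ tests the last point. The operators $\Diamond_f$ and $\Box_f$ quantify over finite prefixes. Chop-omega $A^\omega$ holds on $[i,\infty)$ iff there are points $i=i_0<i_1<\cdots$ with $A$ true on every $[i_t,i_{t+1}]$. Adding quantifiers over variables gives QPITL.

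For the proofs it is easier to use *monadic formulas*. These are built by Boolean operators and set quantifiers from the atoms $X\subseteq Y$ and $R_\nu(X,Y)$. The latter means that $R_\nu(i,j)$ for some $i\in X$ and $j\in Y$. Point variables abbreviate singleton sets.

On $[0,\infty)$ the two notations are effectively equivalent. The semantics of QPITL can be written as monadic formulas. Conversely, the atoms are expressed by $\Box(X\supset Y)$ and $\Diamond\Diamond_f(X\wedge R_\nu\wedge\mathit{fin}\,Y)$. From now on "formula" means monadic formula unless stated otherwise.

In a *weak formula*, bound variables range over finite sets, while free variables remain arbitrary. The *monadic theory* and the *weak theory* of a frame consist of its true sentences of the respective kinds. Valuations carry the usual Cantor topology. Every weak formula defines a Borel set, because atoms do and weak quantifiers are countable unions or intersections.

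### 3.2 Narrow and Wide Frames

**Definition 2 (Width).** For $F\subseteq\mathbb N$ and $i,i'\in F$, write $i\approx_F i'$ if, for all $j\notin F$ and all $0\le\nu\le r$,
$$R_\nu(i,j)\iff R_\nu(i',j)\qquad\text{and}\qquad R_\nu(j,i)\iff R_\nu(j,i').$$
The *width* of a finite set $F$ is the number of $\approx_F$-classes. A frame is *narrow* if, for some $w$, every finite set is contained in a finite set of width at most $w$. Otherwise it is *wide*.

The sets of bounded width need not be initial segments, and their internal structure is unrestricted. For example, divide time into consecutive finite stretches and put arbitrary relations inside each stretch. The resulting frame is narrow.

The relation $j=2i$ gives a wide frame. Suppose a finite set contains $n$ odd numbers. Each of the corresponding chains $i,2i,4i,\dots$ has a last member in the set, and these $n$ members are pairwise inequivalent.

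Call a frame an *instance* if there are an infinite state sequence $\sigma$ and ordinary PITL formulas $A_1,\dots,A_r$ such that $R_\nu(i,j)$ iff $\sigma_i\dots\sigma_j$ satisfies $A_\nu$. Instances describe what happens when formulas are substituted into a schema.

**Lemma 3.** *Every instance is narrow.*

*Proof.* The finite intervals satisfying $A_\nu$ form a regular language. Choose a deterministic automaton for each. For $F=[0,m)$, the $\approx_F$-class of $i$ is determined by the states these automata reach on $\sigma_i\dots\sigma_{m-1}$. ∎

## 4 Equivalence of Labellings

A *labelling* of $F\subseteq\mathbb N$ assigns a subset of $F$ to each of finitely many variables. Labellings of disjoint sets are combined by taking unions.

**Definition 4 (Equivalent Labellings).** Let $u$ and $v$ label $F$ over the same variables.

- $u\equiv^0_F v$ if they satisfy the same atoms and, for each variable $X$, the sets $u(X)$ and $v(X)$ meet the same $\approx_F$-classes.
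- $u\equiv^{q+1}_F v$ if for each $Y\subseteq F$ there is $Y'\subseteq F$ with $(u,Y)\equiv^q_F(v,Y')$, and conversely.

The following is the form of the composition method which we need.

**Lemma 5.**

*(a) If $F$ has width at most $w$, the number of $\equiv^q_F$-classes is bounded in terms of $q$, $w$, $r$ and the number of variables.*

*(b) If $u\equiv^q_F v$, $F\subseteq F'$, and $t$ labels $F'\setminus F$, then $u\cup t\equiv^q_{F'}v\cup t$.*

*(c) If $u\equiv^q_F v$, then $u$ and $v$ satisfy the same formulas of quantifier depth at most $q$.*

*Proof.* (a) This is immediate for $q=0$. A class at depth $q+1$ is determined by a set of classes at depth $q$ with one more variable.

(b) First let $q=0$. An inclusion holds for $u\cup t$ iff it holds for both parts. An atom $R_\nu(X,Y)$ holds for $u\cup t$ iff it holds for one part or has a witnessing pair with exactly one point in $F$. The last possibility depends only on $t$ and on the $\approx_F$-classes met by $u(X)$ and $u(Y)$. Finally, $i\approx_F i'$ implies $i\approx_{F'}i'$, so the same $\approx_{F'}$-classes are met. For the inductive step, answer $Y\subseteq F'$ by matching $Y\cap F$ and keeping $Y\setminus F$.

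(c) Apply (b) with $F'=\mathbb N$ and $t$ empty, and then use induction on the formula. ∎

## 5 Analysis of Narrow Frames

### 5.1 Prefix Configurations

We reduce every formula to a normal form with one safety part and one liveness part. Its role is similar to that of the transition configurations in [13].

**Definition 6 (Words and Prefix Formulas).** A *word* of length $m$ over a set $V$ of variables is a labelling of $[0,m)$ over $V$, together with the value $[0,m)$ for a reserved variable $D$. The prefix of length $m$ of a word or valuation $z$ is denoted $z|_m$.

A *prefix formula* may use the relation $i\approx_F i'$ for $F\subseteq D$, and has all its other quantifiers restricted to points and subsets of $D$.

Thus the only unrestricted quantifier in a prefix formula is "for all $j$" in Definition 2. Unfolding Definition 4 shows that $u\equiv^q_D v$ is expressed by a prefix formula. If $\gamma$ is a prefix formula, then so is the statement that a given prefix of the current word satisfies $\gamma$.

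**Definition 7 (Prefix Configurations).** A *prefix configuration* is an expression
$$\exists S.\,(\Box_f\gamma\;\wedge\;\Box\Diamond S),$$
where $\gamma$ is a prefix formula over $V\cup\{S\}$ whose set of satisfying words is closed under prefixes. It holds for a valuation $z$ of $V$ iff, for some infinite $S$, every prefix of $(z,S)$ satisfies $\gamma$. It *represents* a formula if the two are equivalent in every narrow frame.

**Lemma 8.** *Every quantifier-free formula $\varphi$ is represented by a prefix configuration.*

*Proof.* For all sufficiently large $m$, each atom has the same truth value on $z|_m$ as on $z$. Hence so does $\varphi$. Let $\gamma$ say that every prefix whose last point belongs to $S$ satisfies $\varphi$. ∎

### 5.2 A Finite Test for an Existential Quantifier

In this subsection we fix a prefix configuration representing a formula $\varphi$ over $V\cup\{X\}$. Let $\gamma$ be its prefix formula, and let $q$ be the quantifier depth of $\gamma$ with all abbreviations expanded. Let $G$ be the set of words satisfying $\gamma$.

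We write words as $(z,g)$, where $z$ is over $V$ and $g$ is over $\{X,S\}$. For words of the same length $m$, let $\sim$ denote $\equiv^q_{[0,m)}$. By Lemma 5, for every continuation $t$,
$$u\sim v\quad\text{implies}\quad ut\sim vt\ \text{ and }\ (u\in G\iff v\in G).\tag{1}$$

Let $z$ have length $m$, and let $h$ be a word over $\{X,S\}$ of length at most $m$. Define $K(z,h)$ to be the set of $\sim$-classes of the words $(z,g)$ in which $g$ extends $h$. Lengthening $h$ can only shrink this set.

**Definition 9 (The Test $T$).** For a word $z$ of length $m$ and $a\le b<m$, the test $T(z,a,b)$ holds iff there are a word $g$ of length $m$ and a point $c\ge b$ in $g(S)$ such that
$$(z,g)\in G\qquad\text{and}\qquad K(z,g|_a)=K(z,g|_{c+1}).$$

The equality says that for every $g'$ agreeing with $g$ below $a$, there is $g''$ agreeing with $g$ on $[0,c]$ such that $(z,g')\sim(z,g'')$. Therefore $T$ is a prefix formula, and it is computable from $\gamma$.

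The next two lemmas concern a narrow frame and a valuation $z$ of $V$. The first contains the section's only direct use of narrowness.

**Lemma 10.** *Suppose $z$ satisfies $\exists X.\varphi$. Then there is $a_0$ such that, whenever $a_0\le a\le b$, the test $T(z|_m,a,b)$ holds for some $m>b$.*

*Proof.* Choose a valuation $\eta$ of $X$ and $S$ such that $\eta(S)$ is infinite and all prefixes of $(z,\eta)$ are in $G$. Say that $a\le a'$ *merge* if
$$K(z|_m,\eta|_a)=K(z|_m,\eta|_{a'})\quad\text{for some }m\ge a'.$$
We claim that, for some $a_0$, all pairs with $a_0\le a\le a'$ merge.

Otherwise there are numbers $a_1\le a_1'\le a_2\le a_2'\le\cdots$ such that no pair $a_i,a_i'$ merges. Let $w$ witness narrowness, and let $N$ be the bound of Lemma 5(a) for depth $q$ and the variables $V\cup\{X,S,D\}$. Choose a finite $F\supseteq[0,a'_{N+1})$ of width at most $w$.

For $a\le a'_{N+1}$, consider the labellings of $F$ which assign $F$ to $D$, agree with $z$ throughout $F$, and agree with $\eta$ below $a$. Let $L_a$ be the set of their $\equiv^q_F$-classes. The sets $L_a$ decrease with $a$ and have at most $N$ members. Hence $L_{a_i}=L_{a_i'}$ for some $i\le N+1$.

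Take $m$ with $F\subseteq[0,m)$, and any $g$ of length $m$ extending $\eta|_{a_i}$. We can replace the restriction of $(z|_m,g)$ to $F$ by an equivalent labelling of the kind just considered which agrees with $\eta$ below $a_i'$. By Lemma 5(b), the $\sim$-class of the word is unchanged. So $a_i$ and $a_i'$ merge, and this contradiction proves the claim.

Now let $a_0\le a\le b$. Choose $c\ge b$ in $\eta(S)$, and a length $m$ at which $a$ and $c+1$ merge. Then $g=\eta|_m$ witnesses the test. ∎

**Lemma 11.** *Suppose that, for some $a$, there are infinitely many $b$ such that $T(z|_m,a,b)$ holds for some $m>b$. Then $z$ satisfies $\exists X.\varphi$.*

*Proof.* There are finitely many words of length $a$. So one word $h$ equals $g|_a$ for witnesses $g$ with arbitrarily large $b$. We can therefore choose witnesses $(g_t,c_t)$ of lengths $m_t$, for $t=1,2,\dots$, such that each $g_t$ extends $h$ and
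$$m_t\le c_{t+1}<m_{t+1}.$$
Let $K_t$ consist of the classes in $K(z|_{m_t},h)$ which are contained in $G$. It is finite, and it contains the class of $(z|_{m_t},g_t)$.

By the test, each $\kappa\in K_{t+1}$ contains a word $(z|_{m_{t+1}},g)$ in which $g$ agrees with $g_{t+1}$ on $[0,c_{t+1}]$. Fix one such word. Its prefix of length $m_t$ is in $G$, and $g$ extends $h$. The class of that prefix thus belongs to $K_t$; call it the *parent* of $\kappa$. Call the part of $g$ on $[m_t,m_{t+1})$ the *segment* of $\kappa$. This segment puts $c_{t+1}$ in $S$.

König's lemma gives classes $\kappa_t\in K_t$, each the parent of the next. Start with any $g$ such that $(z|_{m_1},g)\in\kappa_1$, and append the segments of $\kappa_2,\kappa_3,\dots$ to obtain a valuation $\eta$. By (1) and induction, $(z,\eta)|_{m_t}\in\kappa_t$ for every $t$. All prefixes of $(z,\eta)$ are therefore in $G$. Also $\eta(S)$ is infinite. Hence $\eta(X)$ witnesses $\exists X.\varphi$. ∎

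**Lemma 12.** *A prefix configuration representing $\neg\exists X.\varphi$ can be computed from one representing $\varphi$.*

*Proof.* Let the new prefix formula say of a word $(z,S)$ that it has no prefix, of length $m$ say, containing points $a<b$ of $S$ for which $T(z|_m,a,b)$ holds. This condition is closed under prefixes.

If a valuation $z$ satisfies $\exists X.\varphi$, then Lemma 10 shows that every infinite $S$ violates the condition on some prefix. If it does not, then by Lemma 11 each $a$ has only finitely many $b$ for which the test ever succeeds. We can then choose the members of an infinite $S$ one after another so that the condition is never violated. ∎

### 5.3 Reduction of Arbitrary Formulas

**Theorem 13 (Uniform Reduction).** *From $r$ and a formula $\varphi$ one can compute a prefix formula $T_\varphi$ such that, in every narrow frame and for every valuation $z$,*
$$z\models\varphi\quad\text{iff}\quad\exists a\;\forall b\ge a\;\exists m>b.\;T_\varphi(z|_m,a,b).\tag{2}$$
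*The right side is a weak formula. In each narrow frame, $\varphi$ defines a $\mathbf\Delta^0_3$ set of valuations.*

*Proof.* Put $\varphi$ in prenex form. Using dummy variables where necessary, we can obtain it from a quantifier-free formula by repeatedly applying operators $\neg\exists X$. Lemmas 8 and 12 give a prefix configuration representing it. Lemmas 10 and 11, applied with one more dummy variable $X$, give (2).

All quantifiers on the right of (2) range over points or finite sets. In a fixed frame, $T_\varphi(z|_m,a,b)$ is a clopen condition on $z$. So the defined set is $\mathbf\Sigma^0_3$, and the same applies to $\neg\varphi$. ∎

A prefix formula still consults the frame's future through $\approx$. We now remove this dependence as well.

**Definition 14 (Limits of Finite-Time Formulas).** A formula $\varphi$ is the *$k$-fold limit* of $\psi(x_1,\dots,x_{k-1})$ in a frame if every valuation has the following property. For all sufficiently large $n_1$, then for all sufficiently large $n_2$, and so on up to $n_k$, the truth value of $\varphi$ equals that of $\psi(n_1,\dots,n_{k-1})$ in the restriction of the frame and valuation to $[0,n_k]$.

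**Corollary 15.** *From $r$ and $\varphi$ one can compute $\psi$ such that $\varphi$ is the threefold limit of $\psi$ in every narrow frame.*

*Proof.* We compare witnesses as in Shoenfield's limit lemma [17]. For $\chi\in\{\varphi,\neg\varphi\}$, call $a\le n_1$ *plausible for $\chi$* if each $b\in[a,n_1]$ has some $m\in(b,n_2]$ with $T_\chi(z|_m,a,b)$. Let $\psi$ say that some $a$ is plausible for $\varphi$ while no $a'\le a$ is plausible for $\neg\varphi$.

Let $a_0$ witness (2) for whichever of $\varphi$ and $\neg\varphi$ is true. For large $n_1$, no $a\le a_0$ is plausible for the false one, whatever $n_2$ is. For large $n_2$, the point $a_0$ is plausible for the true one. Then $\psi$ gives the correct answer.

Once $n_1$ and $n_2$ are fixed, only finitely many statements $i\approx_F i'$ are consulted. All of them are evaluated correctly in $[0,n_3]$ when $n_3$ is large. ∎

## 6 Analysis of Wide Frames

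### 6.1 Expressing Width by Linear Algebra

Let $Q$ be the vector space over the two-element field whose vectors are the finite subsets of $\mathbb N$, with symmetric difference as addition. For each point $k$ define the finite sets
$$c_\nu(k)=\{i: R_\nu(i,k)\}\qquad(0\le\nu\le r).$$
Let $Q_k$ be the span of $\{k\},c_0(k),\dots,c_r(k)$.

Put $E=\mathbb N\times\{0,1\}^{r+2}$. An index $e=(k,\epsilon)\in E$ *lies at* $k$, and $v_e$ denotes the combination of the above generators of $Q_k$ with coefficients $\epsilon$. For $I\subseteq E$, let $\langle I\rangle$ be the span of the vectors $v_e$ with $e\in I$. Thus $\langle E\rangle=Q$. For finite $I$ define
$$\lambda(I)=\dim\bigl(\langle I\rangle\cap\langle E\setminus I\rangle\bigr).$$

**Lemma 16.** *Suppose that, for some $d$, every finite subset of $E$ is contained in a finite $I$ with $\lambda(I)\le d$. Then the frame is narrow.*

*Proof.* Given a finite set $F_0$ of points, choose such an $I$ containing all indices lying at points of $F_0$. Let $F$ be the set of points $k$ for which the indices of $I$ lying at $k$ span $Q_k$. Then $F$ is finite and contains $F_0$.

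The complement of a proper subspace spans the whole space. So for $k\notin F$, the indices outside $I$ lying at $k$ span $Q_k$. Consequently
$$U=\Bigl(\sum_{k\in F}Q_k\Bigr)\cap\Bigl(\sum_{k\notin F}Q_k\Bigr)$$
has dimension at most $d$.

For $k\notin F$, the vector $c_\nu(k)\cap F$ belongs to $U$. Indeed, it is a sum of singletons from $F$, and it differs from $c_\nu(k)$ by a sum of singletons outside $F$. Symmetrically, $c_\nu(i)\setminus F\in U$ for $i\in F$.

The $\approx_F$-class of $i$ is therefore determined by the $r+1$ vectors $c_\nu(i)\setminus F$, together with the linear functional on $U$ which tests whether a vector contains $i$. Hence $F$ has width at most $2^{d(r+2)}$. ∎

### 6.2 Infinitely Many Recurring Values

We use the matroid partition theorem [7]. It states that if $\rho$ and $\rho'$ are rank functions of matroids on a finite set, and $\rho(I)+\rho'(I)\ge|I|$ for every subset $I$, then the set can be partitioned into a $\rho$-independent set and a $\rho'$-independent set.

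**Lemma 17.** *In a wide frame there is $C\subseteq E$ such that $Q/\langle C\rangle$ has infinite dimension and*
$$Q=\langle C\rangle+\langle E\setminus I\rangle\quad\text{for every finite }I\subseteq E.$$

*Proof.* Throughout, $I$ and $J$ are finite subsets of $E$. Let $\delta(I)$ be the codimension of $\langle E\setminus I\rangle$ in $Q$. Then $\delta(\emptyset)=0$, and adding one index increases $\delta$ by $0$ or $1$. Moreover,
$$\delta(I\cup J)+\delta(I\cap J)\ge\delta(I)+\delta(J).$$
This holds because $\langle E\setminus(I\cap J)\rangle$ is the sum of $\langle E\setminus I\rangle$ and $\langle E\setminus J\rangle$, while $\langle E\setminus(I\cup J)\rangle$ is contained in their intersection. It follows that $\rho'(I)=|I|-\delta(I)$ is a matroid rank function.

For a subspace $W$, let $\rho_W(I)=\dim\bigl((W+\langle I\rangle)/W\bigr)$. This is also a matroid rank function. Since $\langle I\rangle+\langle E\setminus I\rangle=Q$, we have $\lambda(I)=\rho_0(I)-\delta(I)$. Call $W$ *admissible* if $\rho_W(I)\ge\delta(I)$ for all $I$. The zero subspace is admissible.

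We first show that any finite-dimensional admissible $W$ can be enlarged. Call $I$ *tight* if $\rho_W(I)=\delta(I)$. The empty set is tight. The function $\rho_W-\delta$ is submodular and nonnegative, so a union of two tight sets is tight. Every tight set satisfies
$$\lambda(I)=\rho_0(I)-\rho_W(I)\le\dim W.$$
If every index belonged to a tight set, Lemma 16 would make the frame narrow. Hence some index $e$ belongs to no tight set.

For tight $I$ we have $v_e\notin W+\langle I\rangle$. Otherwise adding $e$ to $I$ would leave $\rho_W$ unchanged without decreasing $\delta$, and $I\cup\{e\}$ would be tight. In particular $v_e\notin W$. Adjoining $v_e$ to $W$ therefore leaves $\rho_W$ unchanged on tight sets, and it lowers $\rho_W$ by at most one on other sets. The larger space is thus admissible.

Repeating this step and taking the union gives an infinite-dimensional space $W$. It is admissible, because for each $I$ the intersection $W\cap\langle I\rangle$ is reached at a finite stage.

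We now have $\rho_W(I)+\rho'(I)\ge|I|$ for all $I$. The partition theorem applies to every finite subset of $E$. By König's lemma there is a partition $E=C\cup C'$ such that
$$\rho_W(J)=|J|\ \text{ for finite }J\subseteq C,\qquad \delta(J)=0\ \text{ for finite }J\subseteq C'.$$
The first condition gives $W\cap\langle C\rangle=0$, so $Q/\langle C\rangle$ has infinite dimension. The second, with $J=I\cap C'$, gives $Q=\langle E\setminus J\rangle=\langle C\rangle+\langle E\setminus I\rangle$. ∎

The next lemma lets a formula compare the cosets of $\langle C\rangle$.

**Lemma 18.** *There is a weak formula $\mathit{eq}(x,y,\bar Z)$, depending only on $r$, with the following property. In any wide frame, for any finite or infinite sequence $n_0,n_1,\dots$ of natural numbers, there are points $p_0<p_1<\cdots$ and values of $\bar Z$ such that*
$$\mathit{eq}(p_l,p_{l'},\bar Z)\quad\text{iff}\quad n_l=n_{l'}.$$
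*One of the sets in $\bar Z$ is $Y=\{p_0,p_1,\dots\}$. If the sequence is finite, all the sets can be chosen finite.*

*Proof.* Take $C$ from Lemma 17 and distinct cosets $\kappa_0,\kappa_1,\dots$ of $\langle C\rangle$. For finite $J\subseteq E$, write $v_J=\sum_{e\in J}v_e$.

Put $p_0=0$. Given $p_l$, Lemma 17 supplies a finite set $J_l$ of indices, all lying at or after $p_l$, with $v_{J_l}\in\kappa_{n_l}$. Choose $p_{l+1}$ beyond $p_l$ and beyond these indices. Each $J_l$ can be recovered from $p_l$, $Y$ and the union of all the $J_l$. Furthermore,
$$n_l=n_{l'}\quad\text{iff}\quad v_{J_l}+v_{J_{l'}}=v_J\ \text{ for some finite }J\subseteq C.\tag{3}$$

A subset of $E$ is represented by $2^{r+2}$ sets of points. Let $\bar Z$ represent $Y$, $C$ and $\bigcup_l J_l$. For fixed $\epsilon$, the relation $i\in v_{(k,\epsilon)}$ is a Boolean combination of $i=k$ and the relations $R_\nu(i,k)$. So whether $i\in v_J$ depends on the parities of $2^{r+2}$ definable finite sets. Parity is weakly definable from the order, by selecting alternate elements. Hence the right side of (3) is expressed by a weak formula.

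For a finite sequence, replace $C$ by a finite subset containing a witness for each true case of (3). ∎

### 6.3 Encoding Arbitrary Graphs

**Theorem 19.**

*(a) There is a formula, depending only on $r$, which defines a non-Borel set of valuations in every wide frame.*

*(b) True second-order arithmetic is many-one reducible to the monadic theory of any wide frame.*

*(c) The weak theory of any wide frame is undecidable.*

*Proof.* Consider any values of $\bar Z$ for which $Y$ is nonempty and $\mathit{eq}$ is an equivalence relation on $Y$, and any set $U\subseteq Y$. They determine a directed graph whose vertices are the equivalence classes. Each $x\in U$ having a next point $y$ in $Y$ contributes an edge from the class of $x$ to that of $y$. Sets of vertices correspond to unions of classes. So monadic sentences about this graph translate effectively into formulas about $\bar Z$ and $U$, and first-order sentences translate into weak formulas.

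Apply Lemma 18 to a sequence in which the pairs $(n_{2l},n_{2l+1})$ enumerate $\mathbb N^2$. For any $H\subseteq\mathbb N^2$, the set
$$U_H=\{p_{2l}:(n_{2l},n_{2l+1})\in H\}$$
then determines a graph isomorphic to $(\mathbb N,H)$. The map $H\mapsto U_H$ is continuous.

(a) A graph has an infinite walk iff it has a nonempty set of vertices each of which has a successor in the set. This is a monadic sentence. The set of all $H$ satisfying it is not Borel, since the set of ill-founded trees on $\mathbb N$ is not Borel [11]. It is a continuous preimage of the set defined by the translated sentence, which is therefore not Borel either.

(b) Fix a first-order interpretation of $(\mathbb N,+,\cdot)$ in some countable directed graph, with numbers represented by single vertices. Let $\theta$ be a sentence of second-order arithmetic. Using the second-order Peano axioms, a monadic sentence can say of any graph that the interpretation yields the standard model and that $\theta$ holds there. Some values of $\bar Z$ and $U$ determine such a graph iff $\theta$ is true.

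(c) Finite values of $\bar Z$ and $U$ determine finite graphs. By the last part of Lemma 18, every nonempty finite graph arises in this way. Finite satisfiability of first-order sentences about directed graphs therefore reduces to the weak theory. That problem is undecidable [20]. ∎

## 7 Dealing with Arbitrary Frames

We can now combine the two analyses.

**Theorem 20 (Dichotomy).** *For any expansion of $(\mathbb N,<)$ by finitely many binary relations, the following are equivalent, where formulas may have free set variables:*

*(a) The expansion is narrow.*

*(b) Every formula is the threefold limit of some formula, in the sense of Definition 14.*

*(c) Every formula is equivalent to a weak formula.*

*(d) Every formula defines a Borel set of valuations.*

*Proof.* Splitting the relations as after Definition 1 changes neither width nor definability, so we may assume the expansion is a frame. Corollary 15 gives (a)⇒(b). A threefold limit is expressed by a weak formula, so (b)⇒(c). We observed (c)⇒(d) in Section 3.1. Theorem 19(a) gives (d)⇒(a). ∎

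**Corollary 21.** *An expansion of $(\mathbb N,<)$ by finitely many binary relations has a decidable monadic theory iff it has a decidable weak theory.*

*Proof.* Finiteness is definable from the order, so the weak theory reduces to the monadic one. If the weak theory is decidable, the expansion is narrow by Theorem 19(c). Theorem 13 then reduces the monadic theory to the weak one. ∎

## 8 Some Additional Results on Chop-Omega

### 8.1 A Quantifier-Free Identity

For chop-omega the general translation can be replaced by a short identity. Let $\mathit{rec}\,A$ be true on any interval starting at $i$ iff $A$ holds on $[i,k]$ for infinitely many $k$. This operator may look beyond the end of the current interval.

**Theorem 22.** *For any QPITL formula $A$, put $B=(A\wedge\mathit{more})^+$ and $P=B\wedge\neg(B;B)$. In every narrow frame, and in particular in ordinary PITL, the following holds on infinite intervals:*
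$$A^\omega\;\equiv\;(A^*\wedge\mathit{finite})\,;\,\mathit{rec}\bigl((P\wedge\neg\mathit{rec}\,P)^*\bigr).$$

*Proof.* Regard finite intervals satisfying a formula as steps between their end points.

*Right side implies left side.* Some point reachable by $A$-steps can reach infinitely many points by $P$-steps, each taken from a point with finitely many $P$-successors. König's lemma gives an infinite $P$-path. Each $P$-step consists of one or more $A$-steps.

*Left side implies right side.* A $B$-step which is not a $P$-step splits into two shorter $B$-steps. So an infinite $A$-path refines to an infinite $P$-path $j_0<j_1<\cdots$.

Let $N(i)$ be the set of $B$-successors of $i$. The relation $k\in N(i)$ is defined by a formula of some depth $q$, using the valuation $z$. Suppose $i,i'\in F$ and the restrictions to $F$ of $(z,\{i\},\emptyset)$ and $(z,\{i'\},\emptyset)$ are $\equiv^q_F$-equivalent. By Lemma 5(b) and (c), $N(i)$ and $N(i')$ then agree outside $F$. Any finitely many points lie in a finite $F$ of bounded width. So, by Lemma 5(a), there are only finitely many sets $N(i)$ up to finite difference.

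Since $B$ is transitive, the sets $N(j_t)$ decrease. Hence $N(j_t)\setminus N(j_{t+1})$ is finite for all $t$ from some $t_0$ onwards. This difference contains every $P$-successor of $j_t$. The right side therefore holds with the chop at $j_{t_0}$. ∎

### 8.2 Blocks Containing Decoys

The remaining results are negative. They use frames with one predicate $R\subseteq{<}$, whose pairs we call *arcs*. In each frame below, all arcs have bounded length except possibly those starting at one point. Such a frame is an instance. State variables can record the lengths of the short arcs starting at each point, and can mark the exceptional point and its targets.

A *block* is a nonempty finite linear order with arcs. A *marked block* also has a set of marked points. We use three operations:

- The fusion $xy$ of blocks identifies the last point of $x$ with the first point of $y$.
- The concatenation $u\cdot v$ of marked blocks places them side by side.
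- The block $\mathit{root}(u)$ is obtained by adding a new first point with arcs to the marked points of $u$, and then erasing the marks.

Let $x^\bullet$ be $x$ with its first point marked, and let $\bullet$ be a single marked point.

Fix $q$. Write $x\simeq y$ if $x$ and $y$, with their end points named, satisfy the same monadic sentences of depth at most $q$. Here we use the usual syntax with point variables. By the composition theorem [16], $\simeq$ has finite index and is respected by the three operations. This remains true if the last factor is infinite, or if the end points of the factors are named in the result.

The classes of marked blocks form a finite semigroup. Choose $f$ whose class belongs to a minimal right ideal. Then
$$\text{for every block }x\text{ there is }u\text{ with }f\cdot x^\bullet\cdot u\simeq f.\tag{4}$$

**Lemma 23.** *There is a block $s\simeq\mathit{root}(f\cdot\bullet)$, with an arc from its first point to its last, which has the following property. For every block $x$, some proper initial part of $s$ is a fusion $s'x'$ with $s'\simeq s$ and $x'\simeq x$, and all arcs leaving this part start at its first point.*

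*Proof.* Let $x_1,\dots,x_l$ represent all classes of blocks, and choose $u_i$ for $x_i$ by (4). Put
$$s=\mathit{root}(f\cdot x_1^\bullet\cdot u_1\cdots x_l^\bullet\cdot u_l\cdot\bullet).$$
The marked block preceding any $x_i^\bullet$, or preceding the final point, is equivalent to $f$. For $x\simeq x_i$, take the initial part ending with $x_i^\bullet$. ∎

Choose $n\ge1$ such that $e=s^n$ satisfies $ee\simeq e$. Let $\mathcal C$ be the infinite fusion $sss\cdots$. It satisfies $R^\omega$.

### 8.3 Chop-Omega Is Not a Derived Operator

**Definition 24 (One-Point Formulas).** *One-point formulas* are properties of points generated by Boolean operators and the following rule. Let $X_1,\dots,X_l$ be one-point formulas, where $l\ge0$, and let $\theta$ be a monadic sentence over $<$, $R$ and $l$ unary predicates. Then $\Diamond_f\theta(X_1,\dots,X_l)$ holds at $i$ iff $\theta$ holds in some finite substructure $[i,k]$, with each point labelled by the $X_j$ true there in the whole frame. We call $k$ a *witness*.

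The truth of a one-point formula depends only on the suffix starting at the point. Consider any schema built from $R$, the next and eventually operators, Boolean operators, chop and finite iteration $A^*\wedge\mathit{finite}$. On infinite suffixes it is a one-point formula. Indeed, $R$ and finite iteration are false there, and $A;B$ holds iff $A$ holds or some finite prefix satisfies $A$ and ends at a point whose suffix satisfies $B$. Definition 24 also covers *until* and quantification within finite intervals.

**Theorem 25.** *No one-point formula is equivalent to $R^\omega$ in all instances. In particular, no schema of the kind just described defines $A^\omega$ for every PITL formula $A$.*

*Proof.* Given a one-point formula, choose $q$ larger than the depths of the monadic renderings of all its subformulas. Let $o$ be the two-point block without an arc. For each block $y$, put
$$\mathcal D_y=e\,o\,y\,\mathcal C.$$
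No arc crosses $o$, so $\mathcal D_y$ does not satisfy $R^\omega$. It suffices to prove, by induction on subformulas $X$, that $X$ has the same value at the starts of $g\mathcal C$ and $g\mathcal D_y$ for all blocks $g$ and $y$.

The Boolean cases are immediate. Let $X=\Diamond_f\theta(X_1,\dots,X_l)$. Applying the inductive hypothesis to final parts of blocks gives, for all $p$ and $y$,
$$\text{the points of }p\text{ have the same labels in }p\,\mathcal C\text{ and in }p\,\mathcal D_y.\tag{5}$$

Suppose $X$ holds in $g\mathcal C$. A witness lies in some initial part $ge^t$. By (5), it is also a witness in $ge^t\mathcal D_y$. Since $e^{t+1}\simeq e$, the formula $X$ holds in $g\mathcal D_y$.

Conversely, suppose $X$ holds in $g\mathcal D_y$. A witness lies in some initial part $p=g\,e\,o\,y\,e^t$, and $g\mathcal D_y=p\,\mathcal C$. Apply Lemma 23 to $x=s^{n-1}o\,y\,e^{t+1}$. In the first copy of $s$ in $\mathcal C$, delete the arcs leaving $s'x'$. The result has the form
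$$\mathcal C'=s'x'\,o\,y'\,\mathcal C$$
for some block $y'$.

By (5), $X$ has a witness within the initial part $pe$ of $p\mathcal D_{y'}=pe\,o\,y'\,\mathcal C$. Since $gs'x'\simeq pe$, it has a witness within the initial part $gs'x'$ of $g\mathcal C'$.

This part has the same arcs in $g\mathcal C$, so it remains to compare the labels. At points strictly after $g$, the suffixes of $g\mathcal C$ and $g\mathcal C'$ are identical. At points of $g$, use (5) and the equivalence $\mathcal C'\simeq\mathcal D_{y''}$, where $y''=y\,e^{t+1}o\,y'$. Hence $X$ holds in $g\mathcal C$. ∎

### 8.4 Three Limits Are Necessary

The same blocks show that Corollary 15 is optimal.

**Theorem 26.** *There is no $\psi$ such that $R^\omega$ is the twofold limit of $\psi$ in all instances.*

*Proof.* Suppose $\psi$ exists, and choose $q$ larger than its depth. For every sufficiently late point $b$ of $\mathcal C$, the formula $\psi(b)$ holds in all sufficiently long initial parts. Choose a power $g$ of $e$ whose last point is that late.

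For large $t$, the block $g\,s\,(s^{n-1}e^t)$ satisfies the sentence "$\psi(b)$ holds for every point $b$ of the middle factor". Put $x=s^{n-1}e$. By composition, this sentence holds in $g\,s'x$ whenever $s'\simeq s$.

Choose $u$ for $x$ by (4), and consider the frame
$$g\;\mathit{root}(f\cdot x^\bullet\cdot u\cdot x^\bullet\cdot u\cdots).$$
It does not satisfy $R^\omega$, since a path which passes the root stays within one finite factor. However, it has initial parts $g\,s'x$ with $s'\simeq s$ and $s'$ arbitrarily long. So for every $b$ after $g$, the formula $\psi(b)$ holds in infinitely many initial parts. The twofold limit cannot then be false, which is a contradiction. ∎

## 9 Discussion

The dichotomy concerns finitely many binary relations, which is the natural setting for predicates on intervals. Section 6 depends on representing the relations by vectors attached to single points. We do not know the corresponding characterisation for relations of higher arity.

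Narrowness does not by itself give decidability, because the finite parts of a narrow frame are arbitrary. Theorem 13 shows that quantification over infinite sets adds no further difficulty there. In an instance, the predicates in (2) can be replaced by the formulas defining them, without constructing their automata.

Theorem 25 excludes a single definition of chop-omega but gives no lower bound on the cost of eliminating it from an individual PITL formula. Theorem 22 shows that a fixed number of copies of the operand suffices when $\mathit{rec}$ is available. We leave open whether elimination within ordinary PITL is possible with an elementary increase in size.
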